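\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CGM}{\mathsf{CGM}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Dynamic Abelian Cayley Group Membership via Characters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Cayley Group Membership Problem} ($\CGM$) asks whether an element
$g$ lies in the subgroup generated by a set $S$, in an $n$-element group $G$
specified by its multiplication table. Arvind, Datta, Khan, Sharma, Vasudev
and Vasudevan showed that for abelian $G$, after a one-time $\AC^1$
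preprocessing, membership can be maintained in constant parallel time while
$S$ changes. Their randomized algorithm allows $\polylog(n)$ changes per step,
and their deterministic algorithm allows $O(\log n/\log\log n)$. We give one
short, elementary proof of both theorems, in a stronger form.
\begin{enumerate}
\item For a fixed abelian group, after a one-time $\AC^1$ preprocessing, there
is a \emph{deterministic} dynamic $\AC^0$ algorithm for $\CGM$ that allows
\emph{any number} of insertions and deletions per step. The preprocessing
lists the characters of $G$, and this list is never updated.
\item The same bounds hold for writing $g$ in terms of $S$, and for testing
isomorphism of the subgroups generated by two changing sets in two fixed
abelian groups.
\end{enumerate}
We also give short proofs for the two other settings of that paper: a slowly
changing table, with correct answers whenever it is close to the table of an
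abelian group, and commutative monoids with $O(1)$ changes per step.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{Cayley Group Membership Problem} ($\CGM$). An
instance consists of the multiplication table of a group $G$ of order $n$, a
set $S\subseteq G$ and an element $g\in G$. The question is whether $g$ belongs
to the subgroup $\gen{S}$ generated by $S$.

\paragraph{Background}
Membership is a reachability question in an undirected Cayley graph, so $\CGM$
is in logspace by Reingold's theorem \cite{Rei}. Barrington, Kadau, Lange and
McKenzie \cite{BKLM} solved the abelian case with polynomial-size circuits of
depth $O(\log\log n)$. This bound is now known for all solvable groups
\cite{STW}. For arbitrary groups, Fleischer \cite{Fle} obtained circuits of
constant depth and quasipolynomial size.

\paragraph{Dynamic complexity}
In the framework of Patnaik and Immerman \cite{PI}, the input changes over
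time, and an algorithm with access to stored data must respond to each change
in constant parallel time. Datta et al.\ \cite{DKSVV} considered $\CGM$ in this
framework under single changes. The work closest to ours is that of Arvind et
al.\ \cite{ADKSVV} on bulk changes to $S$ in an abelian group. They preprocess
the table once in $\AC^1$ and then obtain two algorithms.\footnote{Numbered
references to \cite{ADKSVV} are to the arXiv version.}

The first \cite[Theorem 14]{ADKSVV} is randomized and allows $\polylog(n)$
changes per step. It stores a tree of subgroups with small generating sets and
lists $\gen{S}$ by sampling. The second \cite[Theorem 21]{ADKSVV} is
deterministic and allows $O(\log n/\log\log n)$ changes per step. It decides
linear congruences through their minors, using low-rank updates of
determinants and inverses. Both algorithms decompose $G$ into cyclic factors,
call the algorithm of \cite{BKLM}, and keep rebuilding their data by the
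muddling technique of \cite{DMSVZ}.

\paragraph{Our results}
We work in the same model, with a one-time $\AC^1$ preprocessing throughout.

\begin{itemize}
\item For a fixed abelian group, there is a deterministic $\DynAC^0$ algorithm
for $\CGM$ that allows any number of insertions and deletions per step
(Theorem~\ref{thm:main}). This is our main theorem, and it contains both of the
theorems above.
\item With the same bounds, we can write a member of $\gen{S}$ as a product of
powers of generators (Proposition~\ref{prop:word}), and test whether two
subgroups $\gen{S_1}$ and $\gen{S_2}$ of fixed abelian groups are isomorphic
(Theorem~\ref{thm:iso}).
\item The membership algorithm can also handle $O(n/\log n)$ changes per step
to the table. Its answers are then correct for an abelian group whenever the
current table is within $n/13$ entries of that group's table
(Theorem~\ref{thm:table}).
\item For a fixed commutative monoid, we reprove the $\DynAC^0$ bound of
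\cite{ADKSVV} for $O(1)$ changes per step (Theorem~\ref{thm:monoid}).
\end{itemize}

Since the preprocessing has logarithmic depth, these results do not place the
static problem in $\AC^0$.

\paragraph{The technique}
We certify \emph{non}-membership. If $g\notin\gen{S}$, then some homomorphism
$G\to\Z_n$ vanishes on $S$ but not on $g$. There are only $n$ homomorphisms
$G\to\Z_n$, and they do not depend on $S$. We therefore list them once and try
all of them at each query. No data has to be maintained other than $S$ itself.

A single lemma on extending homomorphisms shows both that the certificate
exists and how to build the list. This lemma and its consequence,
Lemmas~\ref{lem:extend} and~\ref{lem:separate} below, belong to the classical
duality theory of finite abelian groups; see Serre
\cite[Chapter VI, \S1]{Serre}. We include their proofs. Our contribution is to
apply them to the dynamic problem, for which we know of no earlier use of this
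idea.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the
whole proof of the main theorem. The remaining sections treat constructive
membership and isomorphism (Section~\ref{sec:iso}), changes to the table
(Section~\ref{sec:table}) and monoids (Section~\ref{sec:monoid}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Circuit classes}
All circuits have polynomial size and unbounded fan-in, and are dlogtime
uniform. The classes $\AC^0$ and $\AC^1$ correspond to depth $O(1)$ and
$O(\log n)$. Logarithms are to base $2$. Group elements are labelled
$1,\dots,n$, and subsets are stored as $n$-bit vectors.

Uniform $\AC^0$ is first-order logic with arithmetic \cite{BIS,Imm}. Thus in
$\AC^0$ we can look up table entries, quantify over polynomially many
candidates, and select the first candidate that passes an $\AC^0$ test. We can
also add, multiply and divide integers of magnitude $n^{O(1)}$. Repeating an
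$\AC^0$ step $O(\log n)$ times on polynomially many bits is an $\AC^1$
computation.

\paragraph{The dynamic model}
As in \cite{ADKSVV}, the initial input is preprocessed once in $\AC^1$. In each
later step the algorithm receives a set $I$ of insertions and a set $D$ of
deletions, and $S$ becomes $(S\cup I)\setminus D$. The sets $I$ and $D$ may be
given as lists or as bit vectors, since a list is converted to a bit vector in
$\AC^0$. A \emph{$\DynAC^0$ algorithm} stores polynomially many bits, and both
updates them and answers queries in $\AC^0$. The multiplication table is fixed
except in Section~\ref{sec:table}.

\section{A Dynamic Algorithm for Abelian $\CGM$}\label{sec:main}

Let $G$ be an abelian group of order $n$. A \emph{character} of a subgroup
$H\le G$ is a homomorphism from $H$ to the additive group $\Z_n$. The modulus
is $n=|G|$ for every $H$, and we write character values as integers in
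$\{0,\dots,n-1\}$.

\begin{lemma}\label{lem:extend}
Let $H\le G$, $a\in G$ and $K=\gen{H,a}$. Let $d$ be the least positive
integer with $a^d\in H$.
\begin{enumerate}
\item Every element of $K$ is uniquely of the form $ha^j$ with $h\in H$ and
$0\le j<d$. In particular $|K|=d|H|$.
\item Every character $\chi$ of $H$ has exactly $d$ extensions to a character
of $K$, namely
\begin{equation}\label{eq:extend}
\chi_t(ha^j)=\Bigl(\chi(h)+j\cdot\frac{\chi(a^d)+tn}{d}\Bigr)\bmod n,
\qquad t=0,\dots,d-1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The quotient $K/H$ is cyclic of order $d$, generated by $aH$. This gives the
first part, and shows that $d$ divides $n$.

Put $b=\chi(a^d)$. An extension that takes the value $c$ at $a$ must be the
map $ha^j\mapsto\chi(h)+jc$, and $c$ must satisfy
\[
dc\equiv b\pmod n.
\]
Conversely, for any such $c$ this map is a homomorphism. To see this, multiply
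$ha^j$ by $h'a^{j'}$. If $j+j'<d$, the images clearly add. Otherwise the
product is $(hh'a^d)\,a^{j+j'-d}$, whose image is
\[
\chi(h)+\chi(h')+b+(j+j'-d)c\;\equiv\;\chi(h)+\chi(h')+(j+j')c \pmod n.
\]

It remains to solve the congruence. As $a^n=1$, we have
$(n/d)\,b\equiv\chi(a^n)=0\pmod n$, so $d$ divides $b$. Hence the solutions in
$\{0,\dots,n-1\}$ are exactly the $d$ integers $c=(b+tn)/d$ with $0\le t<d$.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $S\subseteq G$ and $g\in G$. Then $g\in\gen{S}$ if and only if every
character of $G$ that vanishes on $S$ also vanishes on $g$.
\end{lemma}

\begin{proof}
A character that vanishes on $S$ vanishes on $H=\gen{S}$. Now suppose
$g\notin H$. Apply Lemma~\ref{lem:extend} to the zero character of $H$ with
$a=g$, so that $d\ge2$. The extension $\chi_1$ vanishes on $H$, and
$\chi_1(g)=n/d\ne0$. Extend it to $G$ by adjoining the other elements one at a
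time, again by Lemma~\ref{lem:extend}.
\end{proof}

\paragraph{Preprocessing}
Formula \eqref{eq:extend} also lets us list the characters.

\begin{lemma}\label{lem:table}
The group $G$ has exactly $n$ characters. From the multiplication table of
$G$, an $n\times n$ array with these characters as its rows can be computed in
$\AC^1$.
\end{lemma}

\begin{proof}
First tabulate the powers $a^j$ for all $a\in G$ and $0\le j\le n$. This takes
$\lceil\log n\rceil$ rounds, since one parallel multiplication doubles the
range of known exponents.

Next we grow a subgroup $H$, keeping the number $|H|$ and an array whose rows
$0,\dots,|H|-1$ are the characters of $H$. We begin with $H=\{1\}$ and the zero
character. While $H\ne G$, we perform the following round.
\begin{enumerate}
\item Select the first $a\notin H$ and the least $d\ge1$ with $a^d\in H$.
\item For each $x\in G$ in parallel, search for $h\in H$ and $0\le j<d$ with
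$x=ha^j$. The search succeeds exactly for the elements of $K=\gen{H,a}$.
\item For each row $r$, holding $\chi$ say, and each $0\le t<d$, write the
character $\chi_t$ of \eqref{eq:extend} in row $rd+t$ of a new array. Replace
$H$ by $K$ and $|H|$ by $d|H|$.
\end{enumerate}
Each character of $K$ extends a unique character of $H$. So, by
Lemma~\ref{lem:extend}, the new array lists each character of $K$ exactly
once. A round uses only look-ups, searches among at most $n^2$ candidates and
arithmetic on integers of magnitude $O(n^2)$, so it is in $\AC^0$. It at least
doubles $|H|$, so there are at most $\log n$ rounds.
\end{proof}

\paragraph{Insertions, deletions and queries}
The algorithm stores this array and the bit vector of $S$. An update changes
only the bit vector, which is done in $\AC^0$ however many bits are affected.
By Lemma~\ref{lem:separate},
\begin{equation}\label{eq:query}
g\in\gen{S}\iff
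\bigwedge_{\chi}\Bigl(\chi(g)=0\ \vee\
\bigvee_{x\in G}\bigl(x\in S\wedge\chi(x)\ne0\bigr)\Bigr),
\end{equation}
where $\chi$ runs over the $n$ rows of the array. The right side is an $\AC^0$
circuit in the stored bits, and we may evaluate it for all $g$ at once. This
proves the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be an abelian group given by its multiplication table. After a one-time
$\AC^1$ preprocessing of the table, the subgroup $\gen{S}$ can be listed in
$\AC^0$ for any given $S\subseteq G$. Consequently, abelian $\CGM$ has a
deterministic $\DynAC^0$ algorithm that allows any number of insertions into
and deletions from $S$ in each step.
\end{theorem}

\section{Constructive Membership and Abelian Group Isomorphism}\label{sec:iso}

In this section we keep the table of powers from the proof of
Lemma~\ref{lem:table}. We also use the standard fact that uniform $\AC^0$ can
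count up to $\polylog(n)$: given a string of length $n^{O(1)}$ with at most
$\polylog(n)$ ones, it can compute the number of ones \cite{DLM}. Applied to
prefixes, this numbers the ones from left to right. It also follows that
$O(\log n)$ integers of $O(\log n)$ bits can be added in $\AC^0$, because
iterated addition has uniform constant-depth threshold circuits \cite{BIS},
and here their gates have fan-in $\polylog(n)$.

For $S\subseteq G$ and $s\in S$, let $d_s$ be the least positive integer such
that $s^{d_s}$ lies in the subgroup generated by the elements of $S$ with
smaller labels. Applying Theorem~\ref{thm:main} to all initial segments of $S$
in parallel gives all the $d_s$ in $\AC^0$. The first part of
Lemma~\ref{lem:extend} and induction give
\begin{equation}\label{eq:chain}
\gen{S}=\Bigl\{\prod_{s\in S}s^{e_s} : 0\le e_s<d_s\Bigr\},
\qquad |\gen{S}|=\prod_{s\in S}d_s .
\end{equation}
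This order formula is the one from McKenzie and Cook \cite{MC} that
\cite{ADKSVV} also uses for isomorphism.

\begin{proposition}\label{prop:word}
After the preprocessing of $G$, given $S\subseteq G$ and $g\in\gen{S}$, we can
write $g$ as a product of at most $2\log n$ powers of elements of $S$ in
$\AC^0$.
\end{proposition}

\begin{proof}
Let $Q$ be the set of pairs $(s,u)$ with $s\in S$ and $u\in\{1,2,4,\dots\}$
such that $u<d_s$. By \eqref{eq:chain},
\[
|Q|=\sum_s\lceil\log d_s\rceil\le2\sum_s\log d_s\le2\log n.
\]
Writing the exponents in \eqref{eq:chain} in binary shows that
$g=\prod_{(s,u)\in R}s^u$ for some $R\subseteq Q$. Number the elements of $Q$
and test its at most $n^2$ subsets in parallel. By Lemma~\ref{lem:separate}
with the empty generating set, a subset $R$ has product $g$ exactly when
\[
\chi(g)\equiv\sum_{(s,u)\in R}\chi(s^u)\pmod n
\]
for every character $\chi$. Output the first $R$ that passes this test.
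\end{proof}

\begin{theorem}\label{thm:iso}
Let $G_1$ and $G_2$ be abelian groups given by their multiplication tables.
After a one-time $\AC^1$ preprocessing, a deterministic $\DynAC^0$ algorithm
decides whether $\gen{S_1}\cong\gen{S_2}$, under any number of changes per step
to $S_1\subseteq G_1$ and $S_2\subseteq G_2$.
\end{theorem}

\begin{proof}
Let $n=\max(|G_1|,|G_2|)$ and $A_i=\gen{S_i}$. For an abelian group $A$ write
$A[q]=\{x\in A: x^q=1\}$. For a prime $p$ we have
$|A[p^k]|/|A[p^{k-1}]|=p^r$, where $r$ is the number of cyclic factors of order
divisible by $p^k$ in the primary decomposition of $A$. Hence $A_1\cong A_2$ if
and only if $|A_1[q]|=|A_2[q]|$ for all prime powers $q\le n$.

We treat all such $q=p^k$ in parallel. List $A_i[q]$ using
Theorem~\ref{thm:main} and the table of powers, and compute the numbers $d_s$
for the set $S=A_i[q]$. This set is a $p$-group, so each $d_s$ is a power of
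$p$. By \eqref{eq:chain}, $\log_p|A_i[q]|$ is the number of pairs $(s,u)$ such
that $u>1$ divides $d_s$. There are at most $\log n$ such pairs, so we can
count them and compare the two counts in $\AC^0$.
\end{proof}

\section{Changing the Multiplication Table}\label{sec:table}

We now let the entries of the table change as well, so that it need not
describe a group at every step. Following \cite{ADKSVV}, we recover a nearby
group by a vote, in the manner of the self-correction in \cite{EKKRV}, and
spread the preprocessing over many steps as in \cite{DMSVZ}. We use Ajtai's
theorem \cite{Ajt} that uniform $\AC^0$ can distinguish $n$-bit strings with at
least $3n/4$ ones from those with at most $n/4$ ones.

\begin{lemma}\label{lem:decode}
There is an $\AC^0$ circuit that, given a table $*$ differing in at most $n/12$
entries from the table of an $n$-element group $G$, outputs the table of $G$.
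\end{lemma}

\begin{proof}
Fix $x,y\in G$. Say that $z$ \emph{votes for} $u$ if there is a $w$ with
$z*w=y$ and $(x*z)*w=u$. Call $z$ \emph{good} if the entry $(x,z)$, the whole
row $z$ and the whole row $xz$ agree with $G$. Each of these three conditions
excludes at most $n/12$ values of $z$. For a good $z$ the only possible $w$ is
$z^{-1}y$, so $z$ votes for $xy$ and for nothing else. Thus $xy$ receives at
least $3n/4$ votes and every other element at most $n/4$. Ajtai's circuit
identifies $xy$.
\end{proof}

\begin{theorem}\label{thm:table}
For every constant $c>0$ there is a deterministic $\DynAC^0$ algorithm, with a
one-time $\AC^1$ preprocessing of the initial table, that allows $cn/\log n$
changes to the table and any number of changes to $S$ per step. Whenever the
current table differs in at most $n/13$ entries from the table of an abelian
group $G$, the algorithm answers membership queries correctly for $G$.
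\end{theorem}

\begin{proof}
Let $C$ be the computation that applies Lemma~\ref{lem:decode} and then
Lemma~\ref{lem:table}. We run it for a fixed number $O(\log n)$ of $\AC^0$
rounds, whatever its input. Put $L=\lfloor(\log n)/(156c)\rfloor$. We may
assume $L\ge1$, since otherwise $n$ is bounded.

Divide $C$ into $L$ stages of $O(1)$ rounds each and run them as a pipeline: at
step $t$, stage $i$ works on the table of step $t-i$. The preprocessing fills
the pipeline as if the initial table had been present at all earlier steps. At
step $t$ we then hold the output of $C$ on the table of step $t-L$, and we use
it in \eqref{eq:query} with the current $S$.

If the current table is within $n/13$ entries of $G$, the table of step $t-L$
is within $n/13+n/156=n/12$ entries of $G$. The output of $C$ is then the array
of characters of $G$, and the answer is correct.
\end{proof}

\section{Commutative Monoids}\label{sec:monoid}

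For monoids we do not use characters. Instead we replace the tree of
\cite{ADKSVV} by a table indexed by intervals, a standard device for
maintaining regular languages (see \cite{GMS}). Here $\gen{S}$ denotes the
submonoid generated by $S$.

\begin{theorem}\label{thm:monoid}
Let $M$ be a commutative monoid given by its multiplication table. After a
one-time $\AC^1$ preprocessing, membership in $\gen{S}$ has a deterministic
$\DynAC^0$ algorithm that allows $O(1)$ changes to $S$ per step.
\end{theorem}

\begin{proof}
Write $M=\{m_1,\dots,m_n\}$. We store
$M[i,j]=\gen{S\cap\{m_i,\dots,m_j\}}$ for all $i\le j$, and set $M[i,j]=\{1\}$
for $i>j$. Queries are answered from $M[1,n]$.

By commutativity $\gen{X\cup Y}=\gen{X}\gen{Y}$, and the product of two subsets
of $M$ is computable in $\AC^0$. The preprocessing computes each
$\gen{m_k}=\{m_k^e:0\le e\le n\}$ by doubling the range of exponents, and then
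all $M[i,j]$ by doubling the length of the intervals.

When $m_k$ is inserted let $P=\gen{m_k}$, and when it is deleted let $P=\{1\}$.
For all $i\le k\le j$ in parallel, set
\[
M[i,j]\leftarrow M[i,k-1]\cdot P\cdot M[k+1,j].
\]
Intervals that do not contain $k$, including the two on the right side, are
unaffected by the change. So the update is correct and is in $\AC^0$. A
constant number of changes are processed one after another.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ajt} M.~Ajtai. Approximate counting with uniform constant-depth
circuits. In \emph{Advances in Computational Complexity Theory}, DIMACS Series
13, pages 1--20. AMS, 1993.

\bibitem{ADKSVV} V.~Arvind, S.~Datta, A.~Khan, S.~Sharma, Y.~Vasudev and
S.~R.~Vasudevan. The parallel dynamic complexity of the abelian Cayley group
membership problem. In \emph{FSTTCS 2024}, LIPIcs 323, Article 4.
arXiv:2308.10073.

\bibitem{BIS} D.~A.~M.~Barrington, N.~Immerman and H.~Straubing. On uniformity
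within $\mathsf{NC}^1$. \emph{J. Comput. Syst. Sci.} 41(3):274--306, 1990.

\bibitem{BKLM} D.~A.~M.~Barrington, P.~Kadau, K.-J.~Lange and P.~McKenzie. On
the complexity of some problems on groups input as multiplication tables.
\emph{J. Comput. Syst. Sci.} 63(2):186--200, 2001.

\bibitem{DKSVV} S.~Datta, A.~Khan, S.~Sharma, Y.~Vasudev and S.~R.~Vasudevan.
Dynamic complexity of group problems. arXiv:2206.00371, 2022.

\bibitem{DMSVZ} S.~Datta, A.~Mukherjee, T.~Schwentick, N.~Vortmeier and
T.~Zeume. A strategy for dynamic programs: start over and muddle through.
\emph{Log. Methods Comput. Sci.} 15(2), 2019.

\bibitem{DLM} A.~Durand, C.~Lautemann and M.~More. A simple proof of the
polylog counting ability of first-order logic. \emph{SIGACT News}
38(4):40--45, 2007.

\bibitem{EKKRV} F.~Erg\"un, S.~Kannan, R.~Kumar, R.~Rubinfeld and
M.~Viswanathan. Spot-checkers. \emph{J. Comput. Syst. Sci.} 60(3):717--751,
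2000.

\bibitem{Fle} L.~Fleischer. The Cayley semigroup membership problem.
\emph{Theory of Computing} 18(8):1--18, 2022.

\bibitem{GMS} W.~Gelade, M.~Marquardt and T.~Schwentick. The dynamic complexity
of formal languages. \emph{ACM Trans. Comput. Log.} 13(3), 2012.

\bibitem{Imm} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{MC} P.~McKenzie and S.~A.~Cook. The parallel complexity of abelian
permutation group problems. \emph{SIAM J. Comput.} 16(5):880--909, 1987.

\bibitem{PI} S.~Patnaik and N.~Immerman. Dyn-FO: a parallel, dynamic complexity
class. \emph{J. Comput. Syst. Sci.} 55(2):199--209, 1997.

\bibitem{Rei} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM}
55(4), 2008.

\bibitem{Serre} J.-P.~Serre. \emph{A Course in Arithmetic}. Springer, 1973.

\bibitem{STW} F.~Stober, A.~Thumm and A.~Wei\ss. Efficient compression in
semigroups. arXiv:2601.04747, 2026.

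\end{thebibliography}

\end{document}
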